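# Optimal Enlargement of Principal Eigenspaces: a Data-Driven Rule for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an eigengap, the top-$L$ eigenspace of a covariance matrix cannot be estimated, but it can be covered by a subspace of larger dimension. Chen, Lee, Li and Yang proposed this target and chose the dimension through a preset relative gap. We determine how large the dimension has to be, and give a rule that finds it from the data. The rule adds sample eigenvectors until an explicit sum over the sample eigenvalues falls below $\varepsilon$. For every spectrum and every ambient dimension, the resulting subspace has squared spectral-norm covering error $O(\varepsilon)$. With high probability, its number of extra dimensions is at most $1+\gamma$ times the number that any method needs to reach error $c\gamma^2\varepsilon$, even a method that knows the population eigenvalues. This comparison holds whenever the optimal dimension is at most a small multiple of the sample size. The upper bounds assume independent sub-Gaussian principal component scores, and the lower bound holds for Gaussian data.

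## 1 Introduction

Principal component analysis (PCA) is often the first step in the analysis of a large data set, and every later step is limited by the subspace it retains. Let $a_1,\dots,a_n\in\mathbb R^d$ be centered observations with covariance $\Sigma$ and sample covariance $\hat\Sigma=n^{-1}\sum_i a_ia_i^\top$. Write $\lambda_1\ge\dots\ge\lambda_d$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ for their eigenvalues, and $U_L$ for the matrix of the first $L$ population eigenvectors. The theorem of Davis and Kahan (1970) shows that PCA recovers the span of $U_L$ when $\lambda_L-\lambda_{L+1}$ is large compared with $\|\hat\Sigma-\Sigma\|$. Many spectra have no such gap.

In their study of distributed PCA, Chen et al. (2020) replaced estimation by *covering*, in the spirit of gap-free guarantees for eigensolvers (Allen-Zhu and Li, 2016). They keep the sample eigenvectors whose eigenvalues exceed $(1-\delta)\hat\lambda_L$. They then ask only that the span $V$ of these vectors nearly contain $U_L$, as measured by

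$$\ell(V)=\|(I-P_V)U_L\|^2. \tag{1}$$

The statistical term in their bound has order $\|\hat\Sigma-\Sigma\|^2/(\delta\lambda_L)^2$. This requires no gap. However, it leaves $\delta$ to the user and does not control the dimension of $V$, which determines the storage, communication and variance of whatever is done next.

Two questions follow. What is the smallest dimension at which $U_L$ can be covered to a given accuracy? Can that dimension be found from the data?

A single quantity answers both. For $x>y\ge0$ let

$$w(x,y)=\frac{xy}{n(x-y)^2},$$

and set $w(x,x)=\infty$. This is the classical asymptotic variance of the overlap between a sample eigenvector and a different population eigenvector (Anderson, 1963). For $L\le S<d$, define the *covering index*

$$\mathcal E(L,S)=\sum_{i\le L}w(\lambda_i,\lambda_{S+1})+(S-L)\,w(\lambda_L,\lambda_{S+1})+\sum_{j>S}w(\lambda_L,\lambda_j). \tag{2}$$

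Let $\hat{\mathcal E}(L,S)$ be the same expression in the sample eigenvalues. For $S$ up to a small multiple of $n$, we prove three statements, with constants that do not depend on the spectrum or on $d$.

1. The first $S$ sample eigenvectors cover $U_L$ with error $O(\mathcal E(L,S))$ (Theorem 3.3).
2. No method does better, apart from a factor $1+\gamma$ in the enlargement $S-L$ and a factor of order $\gamma^{2}$ in the error (Theorem 3.4).
3. The observable $\hat{\mathcal E}(L,S)$ is within a constant factor of $\mathcal E(L,S)$ when the latter is small, and it is unlikely to be small otherwise (Theorem 3.5).

Together they give the main result, Theorem 3.6: stopping at the first $S$ with $\hat{\mathcal E}(L,S)\le\varepsilon$ is valid and essentially optimal for each individual spectrum. The third statement holds even though the bias of a sample eigenvalue can be much larger than the gaps in (2).

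Most earlier work concerns $S=L$. Cai et al. (2013) found the minimax rate for spiked spectra. Koltchinskii and Lounici (2017) work under an effective rank condition, Jirak and Wahl (2020) under a relative gap condition, and Reiß and Wahl (2020) study the reconstruction error. Wahl (2021) proved lower bounds for arbitrary spectra in Hilbert–Schmidt and reconstruction loss. The preprint arXiv:2612.16989 gives matching bounds for the leading projector under sub-Gaussian coordinates, with constants depending on the size of the leading block. For $S>L$, Haas et al. (2026) bound the same angle as in (1), using the larger separation that enlargement creates. We know of no earlier lower bound for covering under a general spectrum, and of no choice of $S$ with an optimality guarantee.

Our main tool is a Sylvester equation for the overlaps between sample and population eigenvectors, in which the noise is filtered by a *squared* resolvent (Lemma A.3). The filter charges each spectral scale only for the eigenvalues near that scale, so the scales add up without a logarithmic loss. The other ingredients have known sources. Schur complements were used for sample eigenvectors by Paul (2007). Lemma 3.1 combines the equation of Marchenko and Pastur (1967) with the scale-by-scale argument used for local laws (see Knowles and Yin, 2017). The lower bound uses a variant of Wahl's equivariant Cramér–Rao inequality.

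**Example 1: polynomially decaying spectra.** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$ and $d>2L$. For $i<j$ we have $w(\lambda_i,\lambda_j)\asymp n^{-1}(i/j)^\alpha j^2/(j-i)^2$, with constants depending on $\alpha$. Summing gives

$$\mathcal E(L,S)\asymp\frac{L^2}{n(S-L+1)},\qquad L\le S\le 2L.$$

Thus order $L^2/(n\varepsilon)$ extra dimensions are necessary and sufficient, as long as this number lies between a large constant and a small multiple of $L$. In particular, every $L=o(n)$ can be covered consistently with $S=(1+o(1))L$. Consistency with $S=L$ requires $L=o(\sqrt n)$, and the bound of Chen et al. is informative only for $L=o(n^{1/(2\alpha)})$.

**Example 2: principal component regression.** Let $A$ be the data matrix and $y=A\beta^*+e$, where $\beta^*$ lies in the span of $U_L$. Suppose $e$ is independent of $A$, centered, and has covariance $\sigma_e^2I$. Least squares on the span $\hat V_S$ of the first $S$ sample eigenvectors satisfies

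$$\mathbb E\big[n^{-1}\|A(\hat\beta-\beta^*)\|^2\mid A\big]\le\hat\lambda_{S+1}\|\beta^*\|^2\,\ell(\hat V_S)+\sigma_e^2S/n.$$

Our rule makes $\ell(\hat V_S)$ of order $\varepsilon$ with nearly the smallest possible $S$, without using the responses.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto $V$ is $P_V$. The spectral projector of a symmetric matrix $M$ for $(-\infty,x]$ is $\mathbf 1(M\le x)$, and similarly for other intervals. We use $\wedge$ and $\vee$ for minimum and maximum. The constants $c,C,c_0,\dots$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameter $\sigma$ of Assumption 2.1.

### 1.2 Paper organization

Section 2 gives the model, the algorithm and the benchmark. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

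## 2 Problem Setups

**Assumption 2.1.** We observe $a_i=U\Lambda^{1/2}\xi_i$ for $i\le n$. Here $U=[u_1,\dots,u_d]$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_d>0$. The scores $\xi_{il}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\sigma$.

The scores may be skewed or discrete. Nothing is assumed about the shape of the spectrum or the size of $d$.

Formula (2) can be written as

$$\mathcal E(L,S)=\sum_{l=1}^d w\big(\lambda_{l\wedge L},\lambda_{l\vee(S+1)}\big).$$

Hence $\mathcal E$ and $\hat{\mathcal E}$ are nonincreasing in $S$, as is $\ell(\hat V_S)$. We set $\mathcal E(L,S)=0$ for $S\ge d$. Throughout, $c_0$ is a sufficiently small constant.

> **Algorithm 1: Adaptive enlarged eigenspace**
>
> **Input:** the data, the target dimension $L$ and an accuracy $\varepsilon$.
>
> 1. Compute the eigenvalues of $\hat\Sigma$.
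> 2. Let $\hat S$ be the smallest integer $S$ with $L\le S\le (c_0n)\wedge(d-1)$ and $\hat{\mathcal E}(L,S)\le\varepsilon$.
> 3. If there is no such integer, set $\hat S=d$.
>
> **Output:** $\hat V_{\hat S}$.

We compare the algorithm with an oracle that knows the spectrum. An *estimator* is a possibly randomized map from the data to subspaces of dimension at least $L$. It may depend on $\Lambda$, and its dimension may be random.

**Definition 2.2.** The *oracle dimension* $S^*(\varepsilon)$ is the smallest integer $S$ for which some estimator $V$ satisfies $\mathbb E_U\dim V\le S$ and $\mathbb E_U\,\ell(V)\le\varepsilon$ for every orthogonal $U$, when the scores are Gaussian.

**Remark 2.3.** No fixed relative gap $\delta$ can replace step 2. Take Gaussian data and $L=1$. If $\Lambda=\operatorname{diag}(1+\delta/2,1,\dots,1)$ and $n\gg d/\delta^2$, the $\delta$-rule keeps all $d$ directions although one suffices. If $\Lambda=I$ and $d=n$ is large, it discards a fixed fraction of the directions and has error of constant order.

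**Remark 2.4.** With distributed data, an eigensolver returns an approximation $V$ to $\hat V_{\hat S}$. Its error enters through $\ell(V)^{1/2}\le\|(I-P_V)P_{\hat V_{\hat S}}\|+\ell(\hat V_{\hat S})^{1/2}$. Our lower bound applies to every distributed protocol, whatever its communication budget.

## 3 Theoretical Properties

### 3.1 Covering error at a fixed dimension

For a location $\mu>0$ and a relative width $h>0$, put

$$\kappa(\mu,h)=\frac1n\sum_{l=1}^d\frac{\lambda_l\mu}{(\lambda_l-\mu)^2+h^2\mu^2},\qquad \hat s(z)=1-\frac1n\sum_{l=1}^d\frac{\hat\lambda_l}{\hat\lambda_l-z}.$$

Let $\hat\kappa$ be the sample version of $\kappa$. Fix a sufficiently small constant $\eta$. We call $(\mu,h)$ *admissible* if

$$h\le1,\qquad \kappa(\mu,h)\le\eta,\qquad (nh^2)^{-1}\le\eta,\qquad \#\{l:\lambda_l>\mu\}\le\eta n.$$

The constants in the next two lemmas do not depend on $\eta$, and $c_0$ is chosen after $\eta$. The first lemma finds the point $\tilde\mu$ of the sample spectrum that corresponds to $\mu$.

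**Lemma 3.1.** Let $(\mu,h)$ be admissible. There is a deterministic $\tilde\mu$ with $|\tilde\mu/\mu-1|\lesssim\eta$ such that, with probability at least $1-Ce^{-cnh^2}$,

$$\hat\kappa(\tilde\mu,h)\asymp\kappa(\mu,h),\qquad \big|\hat s(\tilde\mu(1+ih))-\tilde\mu/\mu\big|\lesssim\eta h.$$

The displacement $\tilde\mu/\mu-1$ may be much larger than $h$. The second lemma shows that nearby eigenvalues share this displacement, so it does not harm the eigenvectors.

**Lemma 3.2.** Let $(\mu,h)$ be admissible, $|t|\le3h$ and $1\le v\le\eta nh^2$. With probability at least $1-Ce^{-v}$,

$$\big\|\mathbf 1(\hat\Sigma\le\tilde\mu e^{t})\,\mathbf 1(\Sigma\ge\mu e^{t+h})\big\|^2\lesssim\kappa(\mu,h)+\frac{v}{nh^2}, \tag{3}$$

and, for all $l$,

$$\lambda_l\ge\mu e^{t+h}\ \Rightarrow\ \hat\lambda_l>\tilde\mu e^t,\qquad \lambda_l\le\mu e^{t-h}\ \Rightarrow\ \hat\lambda_l<\tilde\mu e^t. \tag{4}$$

Statement (4) is a finite-sample relative of the exact separation theorem of Bai and Silverstein (1999). The two lemmas lead to the upper bound.

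**Theorem 3.3.** Under Assumption 2.1, let $L\le S\le (c_0n)\wedge(d-1)$ and $1\le v\le c_0n$. With probability at least $1-Ce^{-v}$,

$$\ell(\hat V_S)\le C\big\{\mathcal E(L,S)+v\,w(\lambda_L,\lambda_{S+1})\big\}.$$

In particular, $\mathbb E\,\ell(\hat V_S)\lesssim\mathcal E(L,S)+e^{-c_0n}$.

### 3.2 A lower bound for all estimators

**Theorem 3.4.** Let the scores be Gaussian, $S\ge L$ and $0<\gamma\le1$. Put $S_\gamma=S+\lfloor\gamma(S-L)\rfloor$. For every $n$ and $\Lambda$, every estimator with $\sup_U\mathbb E_U\dim V\le S$ satisfies

$$\sup_U\mathbb E_U\,\ell(V)\ge\frac{\gamma^2}{72}\,\big\{\mathcal E(L,S_\gamma)\wedge1\big\}.$$

The two theorems match at the same $S$ whenever $\mathcal E(L,2S-L)\gtrsim\mathcal E(L,S)$, as in Example 1. In general some slack in the dimension is needed. If $\Lambda=I$ and $L=1$, a random hyperplane has expected error $1/d$, although $\mathcal E(1,d-1)=\infty$.

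### 3.3 The data-driven dimension

We next show that the covering index can be read off from the sample.

**Theorem 3.5.** Under Assumption 2.1, let $L\le S\le (c_0n)\wedge(d-1)$ and $0<\varepsilon\le c_0$. With probability at least $1-Ce^{-c(n\wedge\varepsilon^{-1})}$,

$$\hat{\mathcal E}(L,S)\wedge\varepsilon\ \asymp\ \mathcal E(L,S)\wedge\varepsilon.$$

Combining the three theorems gives the main result.

**Theorem 3.6.** Under Assumption 2.1, run Algorithm 1 with $0<\varepsilon\le c_0$. The following hold for every $d$, $L$, $U$ and $\Lambda$.

(a) *Coverage.* For $1\le v\le cn$,

$$\mathbb P\big\{\ell(\hat V_{\hat S})>Cv\varepsilon\big\}\le Ce^{-v}.$$

(b) *Optimal dimension.* Let $0<\gamma\le1$ and $S^*=S^*(c\gamma^2\varepsilon)$, and suppose $S^*\le c_0n/2$. With probability at least $1-Ce^{-c(n\wedge\varepsilon^{-1})}$,

$$\hat S-L\le(1+\gamma)(S^*-L).$$

In particular, if the oracle needs no enlargement, then with high probability the algorithm makes none.

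**Remark 3.7.** Independence of the scores cannot be replaced by sub-Gaussianity of the vector $\xi_i$. Let the first two scores $\xi_{i1},\xi_{i2}$ be independent signs. Let the others be further independent signs multiplied by $(1+\xi_{i1}\xi_{i2})^{1/2}$. This vector is isotropic and sub-Gaussian. Take $\lambda_1=1+n^{-1/3}$, $\lambda_2=1$ and $\lambda_l=bn/(d-2)$ for $l>2$, where $b=n^{-1/4}$.

As $d\to\infty$, the normalized Gram matrix of the observations tends to

$$\lambda_1z_1z_1^\top+z_2z_2^\top+b\operatorname{diag}(1+\xi_{i1}\xi_{i2}),\qquad z_l=(\xi_{il}/\sqrt n)_{i\le n}.$$

The plane spanned by $z_1\pm z_2$ is invariant. In that basis the matrix is $\operatorname{diag}(1+2b,1)+O_p(n^{-1/3})$, and its other eigenvalues are at most $2b$. Letting $d\to\infty$ and then $n\to\infty$, both $\mathcal E(1,1)$ and $\hat{\mathcal E}(1,1)$ tend to zero, while $\ell(\hat V_1)\to1/2$ in probability.

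## 4 Discussions and Future Work

The dimension needed to cover a principal eigenspace is governed by the sum (2), and the sample eigenvalues suffice to find it. Three limitations remain. First, the constants in the upper bounds are not explicit, so Algorithm 1 is not yet a calibrated confidence procedure. Second, when the oracle dimension exceeds $c_0n/2$, the algorithm still covers but we make no claim about its dimension. Third, Remark 3.7 leaves open which kinds of dependence between the scores can be allowed.

## Appendix A: Proofs

Except in Section A.3, we rotate the data so that $U=I$. Let $Z=(\xi_{il}/\sqrt n)\in\mathbb R^{n\times d}$, $X=Z\Lambda^{1/2}$ and $K=XX^\top$. Then $\hat\Sigma=X^\top X$.

For $B\subset\{1,\dots,d\}$, let $Z_B$ and $X_B$ contain the columns in $B$, and let $X_{-B}$ contain the other columns. Let $\Lambda_B$ be the corresponding block of $\Lambda$ and $P_B$ the coordinate projector. Define

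$$K_B=X_{-B}X_{-B}^\top,\qquad G_B=(K_B-z)^{-1},\qquad H_B(z)=Z_B^\top(-zG_B)Z_B.$$

The matrix $K_B$ is independent of $Z_B$. Note also that $-zG_B=I-K_BG_B$ and $\hat s(z)=-zn^{-1}\operatorname{tr}(K-z)^{-1}$. We write $\tau_j=\sum_{l>j}\lambda_l$ and $\hat\tau_j=\sum_{l>j}\hat\lambda_l$.

### A.1 Technical lemmas

We use three standard facts.

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013). If $y$ has independent, centered, unit-variance coordinates with sub-Gaussian norm at most $C\sigma$, then

$$\mathbb P\{|y^\top Fy-\operatorname{tr}F|>x\}\le2\exp\big\{-c\,\big(x^2/\|F\|_F^2\wedge x/\|F\|\big)\big\}.$$

*Matrix deviation inequality* (Liaw et al., 2017). For a bounded set $T\subset\mathbb R^d$ and $x\ge1$, with probability at least $1-e^{-x^2}$,

$$\sup_{y\in T}\big|\|Zy\|-\|y\|\big|\le \frac{C}{\sqrt n}\Big(\mathbb E\sup_{y\in T}|\langle \zeta,y\rangle|+x\sup_{y\in T}\|y\|\Big),\qquad \zeta\sim N(0,I).$$

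*Interlacing.* Since $K-K_B$ has rank at most $|B|$,

$$|\operatorname{tr}f(K)-\operatorname{tr}f(K_B)|\le|B|\cdot\mathrm{TV}(f), \tag{A.1}$$

where $\mathrm{TV}$ is total variation on $[0,\infty)$. We apply this only to rational functions of bounded degree, for which $\mathrm{TV}(f)\lesssim\sup_{x\ge0}|f(x)|$.

**Lemma A.1.** There are constants $c_1>0$ and $C_1\ge32$ such that the following event $\mathcal G$ has probability at least $1-Ce^{-cn}$. With $N=\lfloor c_1n\rfloor$, for all $0\le j\le N\wedge(d-1)$,

$$\tfrac12\lambda_{j+1}\le\hat\lambda_{j+1}\le\|X_{>j}\|^2\le2\lambda_{j+1}+C_1\tau_j/n,$$

$$\tfrac12\tau_j\le\|X_{>j}\|_F^2\le2\tau_j,\qquad\hat\tau_j\le2\tau_j.$$

*Proof.* Deleting the first $j$ columns is a change of rank at most $j$. Hence $\hat\lambda_{j+1}\le\|X_{>j}\|^2$ and $\hat\tau_j\le\|X_{>j}\|_F^2$. The Courant–Fischer formula gives $\hat\lambda_{j+1}\ge\lambda_{j+1}s_{\min}(Z_{\le j+1})^2$.

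Apply the deviation inequality with $x=c\sqrt n$ to two sets. One is the unit sphere of the first $j+1$ coordinates. The other is the image under $\Lambda^{1/2}$ of the unit sphere of the coordinates $l>j$. The Gaussian terms are at most $\sqrt{j+1}$ and $\sqrt{\tau_j}$, which gives the first line.

The Frobenius bounds follow from Hanson–Wright with a diagonal matrix. A union bound over $j$ completes the proof. ∎

**Lemma A.2.** Let $|B|=p$ and $v\ge1$, and let $F$ be a possibly complex function of $K_B$. With probability at least $1-Ce^{-v}$,

$$\big\|Z_B^\top FZ_B-n^{-1}(\operatorname{tr}F)I\big\|\lesssim n^{-1}\big\{\|F\|_F\sqrt{p+v}+\|F\|(p+v)\big\}.$$

If $F\succeq0$, then on the same event $\|Z_B^\top FZ_B\|\lesssim n^{-1}\{\operatorname{tr}F+\|F\|(p+v)\}$.

*Proof.* Condition on $K_B$. For a unit vector $y$, the vector $\sqrt nZ_By$ satisfies the hypotheses of Hanson–Wright. Apply that inequality to the real and imaginary parts of $F$, and take a union bound over a $1/4$-net of size at most $9^p$. The second claim follows from $\|F\|_F^2\le\|F\|\operatorname{tr}F$. ∎

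**Lemma A.3.** Let the columns of $\hat U$ be any orthonormal eigenvectors of $\hat\Sigma$, with diagonal eigenvalue matrix $D$. Split $\hat U^\top$ into its columns $Y$ in $B$ and its other columns $Y'$, and put $W=Y\Lambda_B^{1/2}$. For $z\notin[0,\infty)$,

$$DW\Lambda_B^{-1}-WH_B=(D-z)\,Y'X_{-B}^\top G_BZ_B, \tag{A.2}$$

$$DW\Lambda_B^{-1}-WH_B-(D-z)\,W\,\partial_zH_B=(D-z)^2\,Y'X_{-B}^\top G_B^2Z_B. \tag{A.3}$$

*Proof.* Write $M_{11},M_{12},M_{21},M_{22}$ for the blocks of $\hat\Sigma$, with $B$ first. The eigenvector equations are

$$YM_{11}+Y'M_{21}=DY,\qquad YM_{12}+Y'(M_{22}-z)=(D-z)Y'.$$

Multiply the second on the right by $(M_{22}-z)^{-1}M_{21}=X_{-B}^\top G_BZ_B\Lambda_B^{1/2}$, and subtract it from the first. Since

$$M_{11}-M_{12}(M_{22}-z)^{-1}M_{21}=\Lambda_B^{1/2}H_B\Lambda_B^{1/2}, \tag{A.4}$$

multiplying on the right by $\Lambda_B^{-1/2}$ gives (A.2). To obtain (A.3), differentiate (A.2) in $z$, multiply on the left by $D-z$, and add (A.2). ∎

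We will combine these identities with $\|Y'\|\le1$, $\partial_zH_B=-Z_B^\top K_BG_B^2Z_B$, and

$$\|X_{-B}^\top G_B^rZ_B\|^2=\big\|Z_B^\top K_B|G_B|^{2r}Z_B\big\|,\qquad \|\partial_zH_B\|\le\big\|Z_B^\top K_B|G_B|^2Z_B\big\|. \tag{A.5}$$

We also use that $\|\sum_jY_j\|^2\le\sum_j\|Y_j\|^2$ when the matrices $Y_j$ occupy disjoint sets of columns, or disjoint sets of rows.

The next lemma handles eigenvalues that are separated by a constant factor.

**Lemma A.4.** There is a constant $c_2>0$ with the following property. Fix $\nu>0$, $v\ge1$ and $B$ with $|B|+v\le c_2n$, and let $\underline\lambda=\min_{i\in B}\lambda_i$. With probability at least $1-Ce^{-v}$, if $\operatorname{tr}\hat\Sigma(\hat\Sigma+\nu)^{-1}\le n/8$, then

$$\big\|\mathbf 1\big(\hat\Sigma\le\nu\wedge(\underline\lambda/2)\big)P_B\big\|^2\lesssim\frac{\nu}{\underline\lambda}\Big(\hat\kappa(\nu,1)+\frac vn\Big)+\frac1n\sum_{i\in B}\frac\nu{\lambda_i}.$$

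*Proof.* Rescale so that $\nu=1$, and take $z=-1$. Split $B$ into the blocks $B_j=\{i\in B:2^j\underline\lambda\le\lambda_i<2^{j+1}\underline\lambda\}$. For each nonempty block, use Lemma A.2 with parameter $v+j'$, where $j'\le j\wedge|B|$ counts the earlier nonempty blocks. The failure probabilities sum to at most $Ce^{-v}$.

We have $0\preceq G_{B_j}\preceq I$. Since $K_{B_j}\preceq K$, also $n^{-1}\operatorname{tr}G_{B_j}\ge7/8$. Thus $\|H_{B_j}-I\|\le1/4$ when $c_2$ is small.

Apply (A.2) to $B_j$ and the sample eigenvectors in the statement. Here $\|D\|\le1$ and $\|D\|\,\|\Lambda_{B_j}^{-1}\|\le1/2$, so the left side has norm at least $\|W\|/4$. By (A.5), Lemma A.2 and (A.1),

$$\|Y\|^2\le\frac{\|W\|^2}{2^j\underline\lambda}\lesssim\frac1{2^j\underline\lambda}\Big(\hat\kappa(1,1)+\frac{|B_j|+v+j}{n}\Big).$$

Summing over $j$ proves the claim. ∎

**Lemma A.5.** Let $0<h\le1$. The following statements hold for the population spectrum and, with hats, for the sample spectrum.

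(i) If $\lambda_L,\lambda_{S+1}\in[\mu e^{-3h},\mu e^{3h}]$, then $\mathcal E(L,S)\gtrsim\kappa(\mu,h)\gtrsim(nh^2)^{-1}$.

(ii) If $\lambda_L\ge\mu e^h$ and $\lambda_{S+1}\le\mu e^{-h}$, then $\mathcal E(L,S)\lesssim\kappa(\mu,h)$.

(iii) If $|t|\lesssim h$ and $h'\asymp h$, then $\kappa(\mu e^t,h')\asymp\kappa(\mu,h)$.

*Proof.* Put $x_l=|\log(\lambda_l/\mu)|$ and $g_l=\log(\lambda_{l\wedge L}/\lambda_{l\vee(S+1)})$, allowing the value $\infty$ for zero eigenvalues. The $l$-th term of $\kappa(\mu,h)$ has order $\{n\sinh^2((x_l+h)/2)\}^{-1}$. This gives (iii), and the term $l=L$ gives the second inequality in (i).

The $l$-th term of $\mathcal E$ equals $\{4n\sinh^2(g_l/2)\}^{-1}$. In case (i) we have $g_l\le x_l+6h$, and in case (ii) we have $g_l\ge x_l+h$. The remaining claims follow term by term. ∎

### A.2 Proofs for the covering error

We first record three estimates. If $(\mu,h)$ is admissible, each $\lambda_l\le e^{12}\mu$ contributes at least $c\lambda_l/\mu$ to $n\kappa(\mu,h)$. So for $|\log(y/\mu)|\le12$ and $j=\#\{l:\lambda_l>y\}$,

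$$j+\tau_j/y\lesssim\eta n,\qquad\text{and on }\mathcal G,\quad \operatorname{tr}\hat\Sigma(\hat\Sigma+y)^{-1}\le j+\hat\tau_j/y\lesssim\eta n. \tag{A.6}$$

For $\operatorname{Im}z>0$,

$$|\hat s'(z)|\le\frac1n\sum_l\frac{\hat\lambda_l}{|\hat\lambda_l-z|^2}=-\frac{\operatorname{Im}\hat s(z)}{\operatorname{Im}z}. \tag{A.7}$$

Finally, suppose $|\operatorname{Re}z-1|\le1/4$ and $\operatorname{Im}z\asymp\theta\le4$. Then, for $r=1,2$,

$$\|zG_B\|\lesssim\theta^{-1},\qquad\|zG_B\|_F^2\lesssim n+\operatorname{tr}K_B|G_B|^2,\qquad\sup_{x\ge0}\frac{x}{|x-z|^{2r}}\lesssim\theta^{-2r}. \tag{A.8}$$

The middle bound follows by treating the eigenvalues of $K_B$ below and above $1/2$ separately.

#### Proof of Lemma 3.1

Rescale so that $\mu=1$, and write $\kappa=\kappa(1,h)$. For $\theta\in[h,1]$ define

$$\omega_\theta=1+i\theta,\qquad s_\theta=1-\frac1n\sum_l\frac{\lambda_l}{\lambda_l-\omega_\theta},\qquad z_\theta=\omega_\theta s_\theta.$$

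Admissibility gives $|s_\theta-1|\lesssim\eta$. Also $\operatorname{Im}s_\theta=-\theta\kappa(1,\theta)$ and $|ds_\theta/d\theta|\le\kappa(1,\theta)\le\kappa$. Therefore

$$\operatorname{Re}z_\theta=1+O(\eta),\qquad\operatorname{Im}z_\theta=\theta(1+O(\eta)),\qquad|dz_\theta/d\theta|\lesssim1.$$

Put $\Delta_\theta=\hat s(z_\theta)-s_\theta$, and consider the events

$$\Omega_\theta=\{|\Delta_\theta|\le\sqrt\eta\,\theta\},\qquad\Omega_\theta^*=\{|\Delta_\theta|\le\kappa\theta/2\}.$$

*Step 1: $\mathbb P(\Omega_\theta\setminus\Omega_\theta^*)\le Ce^{-cn\theta^2}$.* We drop the subscript $\theta$. Write $H_l=H_{\{l\}}(z)$ and $e_l=H_l-\hat s(z)$.

By (A.1), the conditional mean of $H_l$ given $K_{\{l\}}$ is within $C/(n\theta)$ of $\hat s(z)$. On $\Omega$, (A.1), (A.7) and (A.8) give $\|zG_{\{l\}}\|_F^2\le Cn$. This last event is independent of column $l$. Hanson–Wright therefore yields

$$\|e_l\mathbf 1_\Omega\|_{L^q}\lesssim\sqrt{q/n}\quad(1\le q\le2n\theta^2),\qquad\mathbb P(\Omega,\ |e_l|>1/8)\le2e^{-cn\theta}. \tag{A.9}$$

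At most $n$ indices have $\lambda_l>4$, and $n\theta\ge\sqrt n$. After discarding an event of probability at most $Ce^{-cn\theta}$, we may thus assume that $|H_l-s|\le1/4$ on $\Omega$ for all these indices.

By (A.4), the $l$-th diagonal entry of $(\hat\Sigma-z)^{-1}$ is $(\lambda_lH_l-z)^{-1}$. In particular its modulus is at most $C/\theta$. Since $z=\omega s$,

$$\Delta=\frac1n\sum_l\Big(\frac{\lambda_ls}{\lambda_ls-z}-\frac{\lambda_lH_l}{\lambda_lH_l-z}\Big)=\frac1n\sum_l\frac{z\lambda_l(H_l-s)}{(\lambda_lH_l-z)(\lambda_ls-z)}.$$

The ratio $|\lambda_ls-z|/|\lambda_lH_l-z|$ is at most $1+C|H_l-s|/\theta$ when $\lambda_l\le4$. It is at most $C$ when $\lambda_l>4$, because then $|H_l-s|\le1/4$.

Put $\beta_l=\lambda_l/|\lambda_l-\omega|^2$, so that $n^{-1}\sum_l\beta_l\le\kappa$. Using $|H_l-s|\le|\Delta|+|e_l|$ and $|\Delta|\le\theta$, we get

$$|\Delta|\le C\kappa|\Delta|+\frac Cn\sum_l\beta_l\big(|e_l|+|e_l|^2/\theta\big).$$

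The first term can be absorbed into the left side. By (A.9) and Minkowski's inequality, the second term restricted to $\Omega$ has $L^q$ norm at most $C\kappa\sqrt{q/n}$ for $1\le q\le n\theta^2$. Markov's inequality with $q=cn\theta^2$ proves the claim. This $q$ is at least one because $n\theta^2\ge1/\eta$.

*Step 2: $\Omega_\theta^*\subset\Omega_{\theta'}$ when $h\vee(\theta/2)\le\theta'\le\theta$.* For $x\ge0$ and $t\in[\theta',\theta]$ we have $|x-z_t|\asymp|x-z_\theta|$. On $\Omega_\theta^*$, (A.7) then gives $|\hat s'(z_t)|\lesssim\kappa$. Hence $|\Delta_{\theta'}|\le C\kappa\theta\le\sqrt\eta\,\theta'$ for small $\eta$.

*Step 3: conclusion.* By (A.6), $|\hat s(z_1)-1|\lesssim\eta$ on $\mathcal G$. Hence $\mathcal G\subset\Omega_1$. Descend through the scales $1\wedge2^jh$, using Steps 1 and 2 alternately. This shows that $\Omega_h^*$ has probability at least $1-Ce^{-cnh^2}$.

Write $z_h=\tilde\mu(1+ih')$, so that $\tilde\mu=1+O(\eta)$ and $h'=h(1+O(\eta))$. On $\Omega_h^*$,

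$$h'\hat\kappa(\tilde\mu,h')=-\operatorname{Im}\hat s(z_h)\in[h\kappa/2,\,3h\kappa/2].$$

This gives the first assertion. Moreover, $s_h=z_h/\omega_h=\tilde\mu+O(\eta h)$. By (A.7), moving from $z_h$ to $\tilde\mu(1+ih)$ changes $\hat s$ by $O(\eta h)$. This gives the second assertion. ∎

#### Proof of Lemma 3.2

Write $\kappa=\kappa(\mu,h)$. Rescale so that $\tilde\mu e^t=1$, and put $\mu_1=\mu e^t=1+O(\eta)$. We work on $\mathcal G$ and on the event of Lemma 3.1.

By Lemma A.5(iii), $\hat\kappa(1,h)\asymp\kappa(\mu_1,h)\asymp\kappa$. Integrating (A.7) along the segment from $\tilde\mu(1+ih)$ to $1+i\theta$ gives

$$|\hat s(1+i\theta)-\mu_1^{-1}|\lesssim\eta\theta,\qquad h\le\theta\le4. \tag{A.10}$$

Consider the overlap matrix whose rows are indexed by sample eigenvectors and whose columns are indexed by coordinates. We bound two of its submatrices.

- The *first* has rows with $a=-\log\hat\lambda\ge0$ and columns with $b=\log(\lambda/\mu_1)\ge h$. Its squared norm is the left side of (3).
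- The *second* has rows with $a=\log\hat\lambda\ge0$ and columns with $b=\log(\mu_1/\lambda)\ge h$.

Let $\theta_j=2^jh$ for $0\le j\le J$, where $2<\theta_J\le4$, and put $\Theta=2\theta_J$. Either submatrix is the disjoint union of the near rectangles

$$\{a<2\theta_j,\ \theta_j\le b<2\theta_j\},\qquad\{\theta_j\le a<2\theta_j,\ h\le b<\theta_j\},\qquad 0\le j\le J,$$

and the two far rectangles $\{b\ge\Theta\}$ and $\{a\ge\Theta,\ h\le b<\Theta\}$. All column sets are deterministic.

*Near rectangles.* Fix one at scale $\theta=\theta_j$, with column set $B$, and take $z=1+i\theta$. Let $p_j=\#\{l:|\log(\lambda_l/\mu_1)|\le2\theta_j\}$, so that $|B|\le p_j$. Put $r_j=(p_j+v+j)/(n\theta_j^2)$. Summing a geometric series for each eigenvalue gives

$$\sum_jr_j\lesssim\kappa+\frac v{nh^2}\lesssim\eta. \tag{A.11}$$

Apply Lemma A.2 with parameter $v+j$ to $-zG_B$, $K_B|G_B|^2$ and $K_B|G_B|^4$. The total failure probability over all rectangles is at most $Ce^{-v}$. Using (A.1), (A.5), (A.8) and (A.10), we obtain

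$$\|H_B-\mu_1^{-1}I\|\lesssim(\eta+\sqrt{r_j}+r_j)\,\theta\lesssim\sqrt\eta\,\theta,\qquad\|\partial_zH_B\|\lesssim\kappa+r_j\lesssim\eta,$$

$$\theta^2\|X_{-B}^\top G_B^2Z_B\|^2\lesssim\frac1n\sum_l\frac{\theta^2\hat\lambda_l}{((\hat\lambda_l-1)^2+\theta^2)^2}+r_j. \tag{A.12}$$

Now apply (A.3) to the rows of the rectangle. In the first submatrix, $\|D\|\,\|\mu_1\Lambda_B^{-1}\|\le e^{-\theta}$. In the second, $\|D^{-1}\|\,\|\Lambda_B/\mu_1\|\le e^{-\theta}$. In both cases,

$$\|DW\Lambda_B^{-1}-\mu_1^{-1}W\|\ge\mu_1^{-1}(1-e^{-\theta})\|W\|\gtrsim\theta\|W\|.$$

Since $\|D-z\|\lesssim\theta$, identity (A.3) gives

$$\theta\|W\|\lesssim\sqrt\eta\,\theta\|W\|+\theta^2\|X_{-B}^\top G_B^2Z_B\|.$$

We absorb the first term on the right. As $\|Y\|\asymp\|W\|$, the squared norm of the rectangle is at most a constant times the right side of (A.12).

The near rectangles of the first kind have disjoint columns, and those of the second kind have disjoint rows. Moreover,

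$$\sum_j\frac{\theta_j^2}{(x^2+\theta_j^2)^2}\lesssim\frac1{x^2+h^2}.$$

Together with (A.11), this shows that the near part of either submatrix has squared norm at most $C\{\kappa+v/(nh^2)\}$.

*Far rectangles of the first submatrix.* Apply Lemma A.4 with $\nu=1$. In one rectangle, $\hat\lambda\le1$ and $\lambda\ge\mu_1e^4$. In the other, $\hat\lambda\le e^{-4}$ and $\lambda\ge\mu_1$. The remaining hypotheses follow from (A.6). Since $n^{-1}\sum_{\lambda_i\ge\mu_1}\lambda_i^{-1}\lesssim\kappa$, both squared norms are at most $C(\kappa+v/n)$. This proves (3).

*Far rectangles of the second submatrix.* The singular value decomposition of $X$ gives $\|Y\|^2\le\|D^{-1}\|\,\|X_B\|^2$. By Lemma A.1 and (A.6), this is at most $2\mu_1e^{-\Theta}+C\eta\le1/20$ for both rectangles.

For small $\eta$, both submatrices therefore have norm less than one. If orthogonal projectors satisfy $\|PQ\|<1$, their ranges intersect trivially, so $\operatorname{rank}P+\operatorname{rank}Q\le d$. Applying this to the two submatrices gives the two implications in (4). ∎

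#### Proof of Theorem 3.3

Write $k=S-L$, $\tau=\tau_S$ and $g=\log(\lambda_L/\lambda_{S+1})$, and suppress the arguments of $\mathcal E$. Define

$$\mathcal F=\frac1n\sum_l\frac{\lambda_{l\vee(S+1)}}{\lambda_{l\wedge L}}=\frac1n\Big(\sum_{i\le L}\frac{\lambda_{S+1}}{\lambda_i}+\frac{k\lambda_{S+1}+\tau}{\lambda_L}\Big).$$

We always have $\mathcal F\le\mathcal E$. If $\lambda_L\ge2\lambda_{S+1}$, then also $\mathcal E\le4\mathcal F$. Since $\ell\le1$, we may assume $\mathcal E+v\,w(\lambda_L,\lambda_{S+1})\le c_0$.

*Case $g\le4$.* Take $\mu=\sqrt{\lambda_L\lambda_{S+1}}$ and $h=g/4$. Lemma A.5 gives $\kappa(\mu,h)\asymp\mathcal E$, and $w(\lambda_L,\lambda_{S+1})\asymp(nh^2)^{-1}$. For small $c_0$, the pair $(\mu,h)$ is therefore admissible and $v\le\eta nh^2$.

Apply Lemma 3.2 with $t=0$. By (4), $\hat\lambda_{S+1}<\tilde\mu$. Since $\lambda_L\ge\mu e^h$, inequality (3) bounds $\ell(\hat V_S)$ as required.

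*Case $g>4$.* Put $\nu=2\lambda_{S+1}+C_1\tau/n$. Since $\tau/(n\lambda_L)\le\mathcal E\le c_0$, on $\mathcal G$ we have

$$\hat\lambda_{S+1}\le\nu\le\lambda_L/4,\qquad\operatorname{tr}\hat\Sigma(\hat\Sigma+\nu)^{-1}\le S+2\tau/\nu\le n/8. \tag{A.13}$$

On the same event, $n\hat\kappa(\nu,1)\lesssim\sum_{i\le L}\nu/\lambda_i+k+\tau/\nu$. Lemma A.4 with $B=\{1,\dots,L\}$ now gives

$$\ell(\hat V_S)\lesssim\frac1n\Big(\sum_{i\le L}\frac\nu{\lambda_i}+\frac{(k+v)\nu+\tau}{\lambda_L}\Big)\lesssim\mathcal F+\frac{v\lambda_{S+1}}{n\lambda_L}.$$

The last step uses the definition of $\nu$ and $S+v\le n$. The right side is at most $\mathcal E+v\,w(\lambda_L,\lambda_{S+1})$.

The bound in expectation follows by integrating the tail, since $w(\lambda_L,\lambda_{S+1})\le\mathcal E$. ∎

### A.3 Proof of the lower bound

Let $U$ be Haar distributed, and let the data be Gaussian given $U$. Write $\bar w_{ij}=w(\lambda_i\vee\lambda_j,\lambda_i\wedge\lambda_j)\wedge1$. The next lemma is a variant of the argument of Wahl (2021).

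**Lemma A.6.** Let $\mathcal I\subset\{1,\dots,d\}$ and $\mathcal H=\operatorname{span}\{u_l:l\in\mathcal I\}$. Let $Q$ be an orthogonal projector determined by the data, $\mathcal H$ and independent randomization. Put $q_i=\mathbb E\,u_i^\top Qu_i$. Then, for $i\in\mathcal I$,

$$q_i\ge\sum_{j\in\mathcal I}\bar w_{ij}(q_j-q_i)^2.$$

*Proof.* For $j\in\mathcal I\setminus\{i\}$, rotate the pair $(u_i,u_j)$ through an angle $\phi$. This preserves $\mathcal H$ and Haar measure. Make this change of variables in the integral defining $\mathbb E\,u_i^\top Qu_j$, and differentiate at $\phi=0$. Differentiation under the integral is valid because $Q$ is bounded and the likelihood is Gaussian. We obtain

$$q_j-q_i+\mathbb E[(u_i^\top Qu_j)\,T]=0,\qquad T=n(\lambda_j^{-1}-\lambda_i^{-1})\,u_i^\top\hat\Sigma u_j.$$

Here $\mathbb ET^2=n(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$. The Cauchy–Schwarz inequality gives $\bar w_{ij}(q_j-q_i)^2\le\mathbb E(u_i^\top Qu_j)^2$. Now sum over $j$, using $\sum_j(u_i^\top Qu_j)^2\le u_i^\top Qu_i$. ∎

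#### Proof of Theorem 3.4

It suffices to bound the Haar average $R=\mathbb E\,\ell(V)$. We may assume $R\le\gamma/12$ and $m_0:=S_\gamma+1\le d$. With $k=S-L$, we have $m_0-S=\lfloor\gamma k\rfloor+1\ge\gamma(k+1)/2$. Consequently,

$$m-S\ge\tfrac\gamma3(m-L+1)\qquad\text{for all }m\ge m_0. \tag{A.14}$$

The conditional law of $U$ given the data has a density with respect to Haar measure. Hence $V$ is almost surely in general position relative to every span of columns of $U$.

*The terms with $l>L$.* Take $\mathcal I=\{L,\dots,d\}$, and let $Q$ project onto $P_{\mathcal H}(V^\perp)$. Since $\dim V\ge L$, its rank is $d-\dim V$ almost surely.

For a unit vector $y\in V^\perp$, put $\alpha=\langle y,u_L\rangle^2$ and $\beta=\sum_{i<L}\langle y,u_i\rangle^2$. Then

$$\frac{\langle P_{\mathcal H}y,u_L\rangle^2}{\|P_{\mathcal H}y\|^2}=\frac\alpha{1-\beta}\le\alpha+\beta\le\ell(V).$$

Thus $q_L\le R$. Also $\sum_{j\ge L}q_j\ge d-S$ and $q_j\le1$, so $\sum_{j=L}^mq_j\ge m-S$. By (A.14) and Cauchy–Schwarz,

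$$\sum_{j=L+1}^m(q_j-q_L)^2\ge\frac{\gamma^2}{36}(m-L),\qquad m_0\le m\le d.$$

The weights $\bar w_{L,j\vee m_0}$ are at most $\bar w_{Lj}$. They are nonincreasing in $j$, and constant for $j\le m_0$. Lemma A.6 and summation by parts therefore give

$$R\ge q_L\ge\frac{\gamma^2}{36}\sum_{j>L}\bar w_{L,j\vee m_0}. \tag{A.15}$$

*The terms with $l\le L$.* Take $\mathcal I=\{1,\dots,m_0\}$, and let $Q$ project onto $V^\perp\cap\mathcal H$. Its rank is $(m_0-\dim V)_+\le m_0-L$ almost surely. Its expected rank is at least $m_0-S$.

Because its range lies in $V^\perp$, we have $q_i\le R$ for $i\le L$, and $\sum_{i\le L}q_i\le(m_0-L)R$. By (A.14), for each $i\le L$ the average of $q_j-q_i$ over $L<j\le m_0$ is at least $\gamma/3-2R\ge\gamma/6$. Lemma A.6 then gives $q_i\ge\bar w_{i,m_0}(m_0-L)\gamma^2/36$. Summing over $i\le L$,

$$R\ge\frac{\gamma^2}{36}\sum_{i\le L}\bar w_{i,m_0}. \tag{A.16}$$

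The sums in (A.15) and (A.16) contain all the terms of $\mathcal E(L,S_\gamma)$, each truncated at one. Adding the two inequalities proves the theorem. ∎

### A.4 Proofs for the data-driven dimension

#### Proof of Theorem 3.5

We keep the notation $k,\tau,g,\mathcal F$, write $\hat{\mathcal F}$ for the sample version of $\mathcal F$, and put $\mu=\sqrt{\lambda_L\lambda_{S+1}}$. We work on $\mathcal G$.

*Step 1: $\hat{\mathcal E}\ge\hat{\mathcal F}\gtrsim\mathcal F\wedge1$.* We first show that $\hat\tau_S\gtrsim\tau$. For small $c_0$ we have $N\ge2S$. Put $\tau'=\sum_{S<l\le N\wedge d}\lambda_l$. Lemma A.1 gives $\hat\tau_S\ge\tau'/2$, which suffices if $d\le N$.

If $d>N$, then $K\succeq X_{>N}X_{>N}^\top$ also gives

$$\hat\tau_S\ge\|X_{>N}\|_F^2-S\|X_{>N}\|^2\ge\frac{\tau_N}2-2S\lambda_{N+1}-\frac{C_1S\tau_N}n\ge\frac{\tau_N}4-2\tau'.$$

Hence $\tau=\tau'+\tau_N\le22\hat\tau_S$.

Lemma A.1 further gives $\hat\lambda_{S+1}\ge\lambda_{S+1}/2$. Since $\tau_{i-1}\le S\lambda_i+\tau$, it also gives $\hat\lambda_i\lesssim\lambda_i+\tau/n$ for $i\le L$. If $\tau/n\le\lambda_L$, these bounds imply $\hat{\mathcal F}\gtrsim\mathcal F$. Otherwise $\hat{\mathcal F}\ge\hat\tau_S/(n\hat\lambda_L)\gtrsim1$.

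*Step 2: $\hat{\mathcal E}\gtrsim\mathcal E\wedge\varepsilon$.* If $g>4$, then $\mathcal F\ge\mathcal E/4$ and Step 1 suffices. If $g\le4$, a termwise comparison gives $\mathcal F\gtrsim\kappa(\mu,1)$. So Step 1 also suffices when $\kappa(\mu,1)>\varepsilon$.

In the remaining case, let $h$ be the smallest positive number in $[g/4,1]$ with $\kappa(\mu,h)\le\varepsilon$. Lemma A.5(i) shows that it exists and that $nh^2\gtrsim1/\varepsilon$. In particular $(\mu,h)$ is admissible. Either $\kappa(\mu,h)=\varepsilon$, or $h=g/4$ and $\kappa(\mu,h)\gtrsim\mathcal E$ by Lemma A.5(ii).

Apply (4) with $t=\pm3h$ and $v=\eta nh^2$. With probability at least $1-Ce^{-c/\varepsilon}$, both $\hat\lambda_L$ and $\hat\lambda_{S+1}$ lie in $[\tilde\mu e^{-3h},\tilde\mu e^{3h}]$ and the conclusion of Lemma 3.1 holds. Lemma A.5(i) then gives

$$\hat{\mathcal E}\gtrsim\hat\kappa(\tilde\mu,h)\gtrsim\kappa(\mu,h)\gtrsim\mathcal E\wedge\varepsilon.$$

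*Step 3: $\hat{\mathcal E}\lesssim\mathcal E$ when $\mathcal E\le\varepsilon$.* If $g\le4$, take $h=g/4$. Then $(\mu,h)$ is admissible and $nh^2\gtrsim1/\varepsilon$. Applying (4) with $t=\pm h$ and $v=\eta nh^2$ gives $\hat\lambda_L>\tilde\mu e^h$ and $\hat\lambda_{S+1}<\tilde\mu e^{-h}$. By Lemmas A.5 and 3.1, with probability at least $1-Ce^{-c/\varepsilon}$,

$$\hat{\mathcal E}\lesssim\hat\kappa(\tilde\mu,h)\lesssim\kappa(\mu,h)\lesssim\mathcal E.$$

If $g>4$, then (A.13) gives $\hat\lambda_{S+1}\le\nu\le\hat\lambda_L/2$. Hence

$$\hat{\mathcal E}\le4\hat{\mathcal F}\lesssim\frac1n\Big(\sum_{i\le L}\frac\nu{\lambda_i}+\frac{k\nu+\tau}{\lambda_L}\Big)\lesssim\mathcal F\le\mathcal E.$$

When $\mathcal E>\varepsilon$, the upper bound in the theorem is trivial. ∎

#### Proof of Theorem 3.6

(a) Let $C_2$ be a large constant. Since $\ell\le1$, we may assume $C_2\varepsilon\le c_0$ and $v\le c/\varepsilon$.

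Let $S_0$ be the largest candidate in Algorithm 1 with $\mathcal E(L,S_0)>C_2\varepsilon$. If there is none, set $S_0=L-1$; then $\hat S>S_0$ automatically. Otherwise, apply Theorem 3.5 at $S_0$ with level $C_2\varepsilon$. For $C_2$ large, it gives $\hat{\mathcal E}(L,S_0)>\varepsilon$ with probability at least $1-Ce^{-v}$. Since $\hat{\mathcal E}$ is nonincreasing, again $\hat S>S_0$.

If $S_0+1$ is not a candidate, then $\hat S=d$ and the error is zero. Otherwise $\mathcal E(L,S_0+1)\le C_2\varepsilon$. Theorem 3.3, applied at the deterministic dimension $S_0+1$, gives

$$\ell(\hat V_{\hat S})\le\ell(\hat V_{S_0+1})\lesssim v\varepsilon$$

with probability at least $1-Ce^{-v}$.

(b) Put $S'=S^*+\lfloor\gamma(S^*-L)\rfloor$, so that $S'\le c_0n$. If $S'\ge d$, then $\hat S\le S'$ trivially. Otherwise, Definition 2.2 and Theorem 3.4 give $\mathcal E(L,S')\le72c\varepsilon$, where $c$ is the constant in the definition of $S^*$. For $c$ small, Theorem 3.5 gives $\hat{\mathcal E}(L,S')<\varepsilon$ with the stated probability. Hence $\hat S\le S'$, which is the claim. ∎
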